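# Optimal rates for multivariate fuzzy histograms with limited overlap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fuzzy histograms in dimension $d$ in which each observation votes in at most $w$ cells and each estimated value uses at most $k$ cells. For Hölder densities of order $1<\beta\le 2$ and cells chosen independently of the data, we determine the smallest worst-case Integrated Mean Squared Error ($IMSE$) on an interior cube, up to constants depending only on $d$, $k$ and $\beta$. The exponents obtained for $2\le k\le d$ are new. We also prove that, under the same limits, the rate cannot be improved by signed linear estimators, nor by nonlinear procedures that read integer counters adaptively.

*Key words:* Fuzzy histogram; Multivariate density estimation; Minimax rate; Update and query cost.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$. A histogram stores one accumulator for each cell $A_m$ of a partition,

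$$Acc_m=\sum_{i=1}^n \mathbb 1_{A_m}(X_i),$$

and estimates $f$ on $A_m$ by $Acc_m/(n|A_m|)$. Each observation changes one accumulator and each evaluation reads one. This economy makes the estimate sensitive to the cell boundaries. For twice differentiable densities, it also gives an $IMSE$ of order $n^{-2/(d+2)}$, whereas the optimal order is $n^{-4/(d+4)}$ (Scott, 1992; Stone, 1980).

To reduce this sensitivity, Loquin and Strauss (2008) share each vote between two fuzzy cells and interpolate each value between two accumulators; see also Waltman et al. (2005). They treat only $d=1$. Their estimator raises a general question. What accuracy can be reached if an observation may vote in $w$ cells and an evaluation may read $k$ cells?

Upper bounds are known at the two ends of the range. The averaged shifted histogram (Scott, 1985b), stored on its fine grid, has $k=1$ and a large $w$. Frequency polygons (Scott, 1985a, 1992) have $w=1$ and reach $n^{-4/(d+4)}$ with $k=d+1$. Dual quantization (Pagès and Wilbertz, 2012) also uses $d+1$ nodes per point, and Turner et al. (2021) obtain optimal rates at all smoothness levels by polynomial interpolation. With $k\le d$ accumulators, affine functions cannot be reproduced and these interpolation methods do not apply. We know of no earlier sharp rate for $2\le k\le d$, and of no lower bound in terms of $w$ and $k$ that covers arbitrary cells.

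For Hölder densities of order $1<\beta\le2$, cells independent of the data, and a loss measured away from the boundary, we show that the answer is

$$n^{-\frac{2\beta}{d+2\beta}}+(nw)^{-\frac{2\beta(1-\gamma)}{d+2\beta}},\qquad \gamma=\prod_{i=0}^{k-1}\frac{(\beta-1)(d-i)_+}{d+2\beta+(\beta-1)(d-i)_+}. \tag{1}$$

For $\beta=2$ and $k\le d+1$, we have $\gamma=\binom dk\big/\binom{2d+4}k$. In the plane, with bounded $w$, reading one, two or three cells thus gives $n^{-1/2}$, $n^{-9/14}$ or $n^{-2/3}$. The rate (1) is attained by a fuzzy histogram. The lower bound holds for all linear estimators, and for all procedures that read $k$ integer counters, however they choose and combine them. Counting cells written and cells read is the usual cost model for data structures (Yao, 1981; Fredman, 1982).

Section 2 fixes the notation. Section 3 defines the classes of estimators and constructs the optimal one, whose Mean Squared Error ($MSE$) is bounded in section 4. The matching lower bound is proved in section 5.

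## 2 Preliminary concepts

Let $D=[0,1)^d$ be the domain of estimation and $D'=[-1,2)^d$ the extended domain. Set $f_0=3^{-d}$, the uniform density on $D'$. Inner products and the norm $\|\cdot\|_2$ are those of $L^2(D')$. Positive constants $c,C$, and those implied by $\asymp$ and $\mathcal O$, depend only on $d,k,\beta$.

**Definition 1** *A finite family of measurable functions has overlap at most $w$ if at most $w$ of them are nonzero at each point. A strong fuzzy partition of a set is a finite family of measurable membership functions, with values in $[0,1]$, whose sum is $1$ on that set.*

No uniformity, continuity or convexity is required, and the number of cells is arbitrary.

**Definition 2** *$\mathcal F_\beta$ is the set of probability densities on $D'$ whose partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $1$, those of the highest order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $1$.*

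We write $MSE(x)=\mathbb E_f[\hat f(x)-f(x)]^2$ and $IMSE=\int_D MSE(x)\,dx$. Except in Corollary 6, we assume $1<\beta\le2$. Put

$$\sigma=d+2\beta,\qquad N=nw,\qquad \rho=\min\big(n,N^{1-\gamma}\big)^{-1/\sigma},$$

so that expression (1) is of order $\rho^{2\beta}$.

When $k\le d$, the single bin width of a histogram is replaced by a sequence of scales. For $0\le j\le k$, let

$$\gamma_j=\prod_{i=j}^{k-1}\frac{(\beta-1)(d-i)}{\sigma+(\beta-1)(d-i)},$$

so that $\gamma=\gamma_0<\dots<\gamma_k=1$. Let $\Lambda_j$ be the largest integer power of $2$ not exceeding $N^{-(1-\gamma_j)/\sigma}$, and let $T_j=\Lambda_0^\beta\Lambda_j^{1-\beta}$.

**Proposition 1** *Let $k\le d$ and $0\le j<k$. Then*

(1) $\Lambda_0\le\dots\le\Lambda_k=1$, $T_0=\Lambda_0$ *and* $T_k=\Lambda_0^\beta$;

(2) $N\Lambda_j^\sigma\asymp(\Lambda_{j+1}/\Lambda_j)^{(\beta-1)(d-j)}=(T_j/T_{j+1})^{d-j}$;

(3) $\Lambda_j/\Lambda_{j+1}\to0$ *and* $T_{j+1}/T_j\to0$ *as* $N\to\infty$.

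*Proof.* Points (1) and (3) are immediate. Since $(\gamma_{j+1}-\gamma_j)(\beta-1)(d-j)=\sigma\gamma_j$, both sides of point (2) are of order $N^{\gamma_j}$. ∎

## 3 Density estimators with limited overlap

**Definition 3** *A $(w,k)$ fuzzy histogram is an estimator*

$$\hat f(x)=\sum_m\frac{Acc_m}{n\int\mu_{A_m}}\,\mu_{B_m}(x),\qquad Acc_m=\sum_{i=1}^n\mu_{A_m}(X_i),$$

*where $(\mu_{A_m})$ is a strong fuzzy partition of $D'$ with overlap at most $w$ and $\int\mu_{A_m}>0$, and $(\mu_{B_m})$ is a strong fuzzy partition of $D$ with overlap at most $k$.*

Up to the treatment of the end cells, the estimator of Loquin and Strauss (2008) has this form with $d=1$ and $w=k=2$. The lower bound will concern two more general models.

**Definition 4** *Let $(A_m)$ be a family of real functions in $L^2(D')$, called votes, with overlap at most $w$. Let $Acc_m=\sum_iA_m(X_i)$.*

(1) *A $(w,k)$ linear estimator is $\hat f(x)=B_0(x)+\sum_{m\ge1}B_m(x)Acc_m$, where the real functions $(B_m)_{m\ge1}$ have overlap at most $k$.*

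(2) *A $(w,k)$ counter estimator has indicator functions as votes. Given $x$, it reads at most $k$ accumulators, each chosen according to $x$ and the values already read. It returns any measurable function of $x$ and these values.*

Every fuzzy histogram is a linear estimator. In all three classes we allow the votes and the evaluation rule to be random, provided this randomness is independent of the sample. Arbitrary real votes cannot be combined with arbitrary evaluation rules without making the question trivial: the single vote $\sum_m(n+1)^{-m}\mathbb 1_{E_m}$ stores the counts of all the sets $E_m$ in the digits of one accumulator.

We now construct the optimal estimator for $k\le d$. For $0\le j<k$, set

$$q_j=\lceil T_j/T_{j+1}\rceil,\qquad g_j=\Lambda_j/q_j,\qquad \Gamma_j=(\Lambda_j\mathbb Z)^j\times(g_j\mathbb Z)^{d-j}.$$

Each point receives one node from each lattice $\Gamma_j$. Successive nodes lie farther away, carry smaller weights, and correct the error left by the previous ones. Successive correction of a residual is a familiar idea from multistage quantization (Juang and Gray, 1982) and matching pursuit (Mallat and Zhang, 1993).

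**Proposition 2** *For $N\ge C$, there are measurable choices of nodes $z_j(x)\in\Gamma_j$ and weights $\lambda_j(x)\ge0$, $0\le j<k$, with $\sum_j\lambda_j=1$, such that for all $x\in D$*

$$|z_j-x|\le C\Lambda_j,\qquad \lambda_j\le C(\Lambda_0/\Lambda_j)^\beta,\qquad \Big|\sum_j\lambda_jz_j-x\Big|\le C\Lambda_0^\beta. \tag{2}$$

*Proof.* Superscripts denote coordinates. Choose $z_0\in\Gamma_0$ so that all coordinates of $r_1=x-z_0$ lie in $[T_1,T_1+g_0)$. Note that $g_0\le T_1\le\Lambda_0$.

Let $1\le j<k$, and suppose that we have constructed:

- a residual $r_j$ whose first $j-1$ coordinates vanish and whose other coordinates lie in $[T_j,CT_j]$;
- vectors $u_1,\dots,u_{j-1}$ with $|u_i|\le C$, $u_i^{(i)}=1$ and $u_i^{(s)}=0$ for $s<i$.

Let $\pi_j$ be the projection along $u_1,\dots,u_{j-1}$ onto the vectors whose first $j-1$ coordinates vanish. For $s\ge j$, the coordinate $(\pi_jv)^{(s)}$ equals $v^{(s)}$ plus a linear function of $v^{(1)},\dots,v^{(j-1)}$. We can therefore choose the coordinates of $z_j\in\Gamma_j$ in turn.

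Take the first $j-1$ within $\Lambda_j$ of those of $z_0$. Take the $j$-th so that $\alpha_j=(\pi_j(z_j-z_0))^{(j)}\in[\Lambda_j,2\Lambda_j)$, and put $t_j=r_j^{(j)}/\alpha_j$. Take the last $d-j$ so that the corresponding coordinates of

$$r_{j+1}=r_j-t_j\,\pi_j(z_j-z_0)$$

lie in $[T_{j+1},T_{j+1}+t_jg_j)$. The first $j$ coordinates of $r_{j+1}$ vanish, and $t_jg_j\le CT_j/q_j\le CT_{j+1}$. The vector $u_j=(r_j-r_{j+1})/r_j^{(j)}$ has the required form, so the induction continues.

We have $\pi_j(z_j-z_0)=\alpha_ju_j$, and hence

$$z_j-z_0=\alpha_ju_j+\sum_{i<j}\alpha_{ij}u_i,\qquad x-z_0-r_k=\sum_{i=1}^{k-1}r_i^{(i)}u_i .$$

Here $|\alpha_{ij}|\le C\Lambda_j$, because these coefficients are obtained from the first $j-1$ coordinates of $z_j-z_0$ by a bounded triangular system with unit diagonal. This gives the first bound in (2).

Define $\lambda_{k-1},\dots,\lambda_1$ by

$$\alpha_i\lambda_i+\sum_{j>i}\alpha_{ij}\lambda_j=r_i^{(i)}.$$

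Downward induction gives $\alpha_i\lambda_i=r_i^{(i)}+\mathcal O(T_{i+1})$. By point (3) of Proposition 1, for large $N$ we get $0<\lambda_i\le CT_i/\Lambda_i=C(\Lambda_0/\Lambda_i)^\beta$ and $\lambda_0:=1-\sum_{i\ge1}\lambda_i>0$. Finally, $x-\sum_j\lambda_jz_j=r_k=\mathcal O(\Lambda_0^\beta)$. All choices can be made by rounding, so they are measurable. ∎

It remains to attach a cell to each node without exceeding $w$ votes per observation. The cubes $z+[-\Lambda_j/2,\Lambda_j/2)^d$, $z\in\Gamma_j$, form $M_j=q_j^{d-j}$ shifted tilings of $\mathbb R^d$. By Proposition 1, $M_j\asymp N\Lambda_j^\sigma$. Give each of these tilings a half-open arc of $\mathbb R/\mathbb Z$ of length

$$p_j=\min\big(1,\,w/(kM_j)\big),$$

and lay the arcs of all the tilings, for all $j$, end to end. Their total length is at most $w$, so no point of the circle is covered more than $w$ times.

Fix a power of two $\delta\le\Lambda_0^\beta$. Let $E_{j,z}$ consist of the points $y$ of the cube centred at $z\in\Gamma_j$ for which $y^{(1)}/\delta$ modulo $1$ belongs to the arc of its tiling. Since $\Lambda_j/\delta$ is an integer, $|E_{j,z}|=p_j\Lambda_j^d$, and the barycentre of $E_{j,z}$ is within $\delta$ of $z$. Keep only the cubes contained in $D'$. For large $N$, these include the cubes of all the nodes $z_j(x)$.

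Set

$$\mu_{A_{j,z}}=\frac1w\mathbb 1_{E_{j,z}},\qquad \mu_{B_{j,z}}(x)=\lambda_j(x)\,\mathbb 1\{z_j(x)=z\}.$$

Add one cell with $\mu_A=1-\sum\mu_{A_{j,z}}$ and $\mu_B=0$, unless it is empty. It receives a vote only where fewer than $w$ other cells do. We obtain the $(w,k)$ fuzzy histogram

$$f_n(x)=\sum_{j=0}^{k-1}\lambda_j(x)\,\frac{\#\{i:X_i\in E_{j,z_j(x)}\}}{n\,p_j\Lambda_j^d}. \tag{3}$$

It is also a $(w,k)$ counter estimator.

## 4 MSE upper bound

Suppose first that $k\le d$. Replacing $w$ by $\min(w,\lfloor n^{\gamma/(1-\gamma)}\rfloor)$ changes $\rho$ by a bounded factor. We may therefore assume $N^{1-\gamma}\le n$, so that

$$\Lambda_0\asymp\rho,\qquad n\Lambda_j^\sigma\ge c\quad(0\le j\le k). \tag{4}$$

If $N$ is bounded, then $\rho\ge c$ and the histogram with the single cell $D'$ suffices. Otherwise we use estimator (3).

### Squared bias bounding

For $f\in\mathcal F_\beta$, we have $f(y)=f(x)+\nabla f(x)\cdot(y-x)+\mathcal O(|y-x|^\beta)$. The average of $f$ over $E_{j,z_j}$ is therefore

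$$f(x)+\nabla f(x)\cdot(z_j-x)+\mathcal O(\delta+\Lambda_j^\beta).$$

Multiplying by $\lambda_j$, summing, and using (2), we get

$$\big(\mathbb E_ff_n(x)-f(x)\big)^2\le C\Lambda_0^{2\beta}. \tag{5}$$

### Variance bounding

Since $f\le1$, the $j$-th count in (3) has variance at most $np_j\Lambda_j^d$. By (2), (4) and $M_j\le Cnw\Lambda_j^\sigma$,

$$\operatorname{Var}_ff_n(x)\le k\sum_j\frac{\lambda_j^2}{np_j\Lambda_j^d}\le C\Lambda_0^{2\beta}\sum_j\frac{\max(1,M_j/w)}{n\Lambda_j^\sigma}\le C\Lambda_0^{2\beta}. \tag{6}$$

### Conclusion

For $k>d$, we have $\rho=n^{-1/\sigma}$ and use the frequency polygon. Its cells are crisp cubes of side $h\asymp\rho$, and the $\mu_{B_m}$ are the barycentric coordinates in the standard triangulation of the grid of centres. The same two computations give $MSE(x)\le C(h^{2\beta}+1/(nh^d))$. Together with inequalities (5) and (6), this proves the following theorem.

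**Theorem 3** *Let $1<\beta\le2$. For all positive integers $d,k,w,n$, there is a $(w,k)$ fuzzy histogram, which is also a $(w,k)$ counter estimator, such that*

$$\sup_{f\in\mathcal F_\beta}\ \sup_{x\in D}MSE(x)\le C\rho^{2\beta}.$$

## 5 IMSE lower bound and optimization

Fix smooth functions $\psi_0,\dots,\psi_d$ with compact support in $(-1,2)^d$ and integral zero, such that $\psi_0=1$ and $\psi_a(y)=y^{(a)}$ on $D$ for $1\le a\le d$. The letter $\ell$ will denote a dyadic scale $1,\frac12,\frac14,\dots$ For a dyadic cube $Q=y_Q+\ell D\subset D$, put

$$\varphi_{Q,a}(y)=\ell^\beta\psi_a\big((y-y_Q)/\ell\big).$$

This function is supported in $Q'=y_Q+\ell D'\subset D'$. Write $Q_\ell(x)$ for the dyadic cube of side $\ell$ containing $x$.

Given weights $\omega_\ell\in[0,1]$, define for $K\in L^2(D')$

$$J_x(K)=\frac{\|K\|_2^2}{n}+\sum_\ell\omega_\ell^2\sum_{a=0}^d\big(\varphi_{Q_\ell(x),a}(x)-\langle K,\varphi_{Q_\ell(x),a}\rangle\big)^2 .$$

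This measures the variance of the kernel $K$ and its squared bias on the test functions near $x$. For a set $S$ of indices, let $V_S$ be the span of the constant function and the votes $A_m$, $m\in S$.

### Volume bounding

**Proposition 4** *There are weights $\omega_\ell\in[0,1]$, finitely many of them nonzero, depending only on $d,k,\beta,n,w$ and satisfying $\sum_\ell\sqrt{\omega_\ell}\le C$, with the following property. For every family of votes with overlap at most $w$, the set*

$$D_*=\{x\in D:\ J_x(K)\ge c\rho^{2\beta}\text{ whenever }|S|\le k\text{ and }K\in V_S\}$$

*has volume at least $1/2$.*

*Proof.* Suppose first that $\rho=n^{-1/\sigma}$. Give weight $1$ to the scale $\ell\in(\rho/2,\rho]$ and weight $0$ to all others. For $Q=Q_\ell(x)$, we have $\|\varphi_{Q,0}\|_2\le Cn^{-1/2}$. Hence $\ell^\beta=\varphi_{Q,0}(x)\le C\sqrt{J_x(K)}$ for every $K$, as required.

Otherwise $k\le d$ and $\Lambda_0\asymp\rho$. Let $L_j=\kappa\Lambda_j$, where $\kappa<1$ is a power of two chosen at the end. The constants in Steps 1 to 4 do not depend on $\kappa$. Set

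$$\omega_\ell=\max\{\ell/L_j:\ L_j\ge\ell\}\quad\text{for }L_0\le\ell\le L_k,$$

and $\omega_\ell=0$ otherwise. Then $\sum\sqrt{\omega_\ell}\le4(k+1)$.

Put $\varepsilon=c_0L_0^\beta$, with $c_0\le1$ fixed in Step 2. Let $H$ be the set of $x\in D$ for which there are $S(x)$, with $|S(x)|\le k$, and $K_x\in V_{S(x)}$ such that $J_x(K_x)\le\varepsilon^2$. It suffices to show that $|H|\le1/2$.

*Step 1: points that share few large cells are nearly affinely dependent.* Call an index $m$ *heavy* for a cube $Q$ of side $\ell$ if

$$|\{A_m\ne0\}\cap Q'|\ge\frac1{n\ell^{2\beta}}.$$

An index heavy for $Q$ is heavy for every dyadic cube containing $Q$. Since the overlap is at most $w$,

$$\#\{m:\ m\text{ is heavy for }Q\}\le3^dN\ell^\sigma. \tag{7}$$

Let $L_0\le\ell\le L_k$, $0\le i\le k$ and $x_0,\dots,x_i\in H\cap Q$. Suppose that $S(x_0)\cup\dots\cup S(x_i)$ contains at most $i$ indices heavy for $Q$. There are then coefficients $b_0,\dots,b_i$, with $\max|b_s|=1$, such that all heavy votes cancel in $U=\sum_sb_sK_{x_s}$.

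Thus $U$ equals a constant $\zeta$ on $Q'\setminus\Omega$, for a set $\Omega\subset Q'$ with $|\Omega|\le C/(n\ell^{2\beta})$. Moreover $\|U\|_2\le C\sqrt n\,\varepsilon$. We claim that

$$|\langle U,\varphi_{Q,a}\rangle|\le C\|U\|_2\,\ell^\beta|\Omega|^{1/2}\le C\varepsilon .$$

If $|\Omega|\ge|Q'|/2$, this is the Cauchy–Schwarz inequality on $Q'$. If $|\Omega|<|Q'|/2$, then $|\zeta|\,|\Omega|^{1/2}\le\|U\|_2$. Since $\varphi_{Q,a}$ has integral zero, $\langle U,\varphi_{Q,a}\rangle=\int_\Omega(U-\zeta)\varphi_{Q,a}$, and the claim follows again.

The bound $J_{x_s}(K_{x_s})\le\varepsilon^2$ now gives $|\sum_sb_s\varphi_{Q,a}(x_s)|\le C\varepsilon/\omega_\ell$ for every $a$. In other words,

$$\Big|\sum_sb_s\Big|\le\frac{C\varepsilon}{\omega_\ell\,\ell^{\beta}},\qquad\Big|\sum_sb_s(x_s-y_Q)\Big|\le\frac{C\varepsilon}{\omega_\ell\,\ell^{\beta-1}}. \tag{8}$$

By the first inequality, $y_Q$ may be replaced in the second by any of the points $x_s$. When $i\ge1$, single out a point with $|b_s|=1$ and replace $y_Q$ by one of the others. We obtain

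$$\text{one of }x_0,\dots,x_i\text{ lies within }\frac{C\varepsilon}{\omega_\ell\,\ell^{\beta-1}}\text{ of the affine hull of the others.} \tag{9}$$

*Step 2: division of $H$ into classes.* For $x\in H$ and $m\in S(x)$, the *entry scale* of $m$ is the smallest $\ell\ge L_0$ for which $m$ is heavy for $Q_\ell(x)$, or $\infty$ if there is none. List $S(x)$ as $m_0,m_1,\dots$ in order of entry scales $\ell_0\le\ell_1\le\cdots$, and put $\ell_i=\infty$ for $i\ge|S(x)|$. In particular, $\ell_k=\infty$.

If $\ell_0>L_0$, then (8) with $i=0$ and $\ell=L_0$ gives $1\le Cc_0$. Fix $c_0$ small enough to exclude this, so that $\ell_0=L_0$.

The *type* of $x$ is the first $j\in\{1,\dots,k\}$ with $\ell_j>L_j$. Put two points in the same *class* if they have the same type $j$, the same cube $Q_{L_0}(x)$, and the same pairs $(\ell_i,m_i)$ for $i<j$. By (7), the number of classes with given $j$ and $\ell_1,\dots,\ell_{j-1}$ is at most

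$$CL_0^{-d}\prod_{i=0}^{j-1}N\ell_i^\sigma. \tag{10}$$

*Step 3: the volume of a class.* Let $E$ be a class of type $j$ with positive outer measure. Pick $x_0\in E$. For $i=1,\dots,d$, let $h_i$ be the supremum over $E$ of the distance to the affine hull of $x_0,\dots,x_{i-1}$, and pick $x_i\in E$ at distance at least $h_i/2$ from that hull. Then $h_1\ge\dots\ge h_d>0$, and $E$ lies in an orthogonal box with sides $2h_1,\dots,2h_d$.

The simplex $x_0,\dots,x_i$ has $i$-dimensional volume at least $ch_1\cdots h_i$. Each of its facets lies in the box, and so has $(i-1)$-dimensional volume at most $Ch_1\cdots h_{i-1}$. Every vertex is therefore at distance at least $ch_i$ from the affine hull of the others.

Let $1\le i<j$ and $\ell_i>L_0$. At scale $\ell_i/2$, the points of $E$ lie in one cube, and their heavy indices are among $m_0,\dots,m_{i-1}$. Also $\omega_{\ell_i/2}\ge\ell_i/(2L_i)$. Hence (9) gives

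$$h_i\le CL_0^\beta L_i\,\ell_i^{-\beta}.$$

This holds also when $\ell_i=L_0$, because $h_i\le\sqrt d\,L_0$.

At scale $L_j$, the heavy indices are among $m_0,\dots,m_{j-1}$, and $\omega_{L_j}=1$. Writing $\tau_i=L_0^\beta L_i^{1-\beta}$, we get $h_j\le C\tau_j$ from (9). Consequently,

$$|E|\le C\tau_j^{d-j+1}\prod_{i=1}^{j-1}L_0^\beta L_i\,\ell_i^{-\beta}. \tag{11}$$

*Step 4: summation.* Multiply (10) by (11) and sum over the dyadic scales $\ell_i\le L_i$. These sums are geometric, since $\sigma>\beta$. The points of type $j$ therefore occupy a volume at most

$$CL_0^{-d}\,\tau_j^{d-j+1}\prod_{i=1}^{j-1}\tau_i\prod_{i=0}^{j-1}NL_i^\sigma=C\prod_{i=0}^{j-1}NL_i^\sigma\Big(\frac{\tau_{i+1}}{\tau_i}\Big)^{d-i}\le C\kappa^{j\sigma}.$$

The equality uses $\tau_0=L_0$. The inequality follows from $\tau_{i+1}/\tau_i=T_{i+1}/T_i$ and point (2) of Proposition 1. For a small enough constant $\kappa$, we get $|H|\le1/2$ and $\varepsilon\ge c\rho^\beta$. ∎

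### Risk bounding for linear estimators

With the weights of Proposition 4, consider the random density

$$f_\theta=f_0+\sum_{Q,a}\theta_{Q,a}\varphi_{Q,a}.$$

The sum runs over the dyadic cubes whose side $\ell$ has $\omega_\ell>0$. The coefficients are independent, and $\theta_{Q,a}$ is uniform on $[-c_1\sqrt{\omega_\ell},c_1\sqrt{\omega_\ell}]$.

At each scale the supports have bounded overlap. The contribution of scale $\ell$ therefore has derivatives of order $s\le2$ bounded by $Cc_1\sqrt{\omega_\ell}\,\ell^{\beta-s}$, and hence Hölder norm of order $\beta$ at most $Cc_1\sqrt{\omega_\ell}$. Since $\sum\sqrt{\omega_\ell}\le C$, a small constant $c_1$ ensures

$$f_\theta\in\mathcal F_\beta,\qquad f_0/2\le f_\theta\le3f_0/2 .$$

Let $R(x)$ be the average of $MSE(x)$ over $\theta$. We will prove, for each nonrandom estimator of Definition 4, that

$$R(x)\ge c\rho^{2\beta}\qquad(x\in D_*). \tag{12}$$

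A linear estimator at $x$ is a constant plus $n^{-1}\sum_iK(X_i)$, where $K\in V_S$, $|S|\le k$ and $\int K=0$. Its variance is at least $f_0\|K\|_2^2/(2n)$. Its bias is an affine function of $\theta$, so the mean squared bias is at least

$$\sum_{Q,a}\frac{c_1^2\omega_\ell}3\big(\varphi_{Q,a}(x)-\langle K,\varphi_{Q,a}\rangle\big)^2 .$$

Since $\omega_\ell\ge\omega_\ell^2$, we have $R(x)\ge cJ_x(K)$, which gives (12).

### Risk bounding for counter estimators

We use a two-point comparison (see Tsybakov, 2009) in which the perturbation depends on the counters that have been read. Step 1 is the duality between linear risk and least favourable perturbations, as in Donoho (1994).

Fix $x\in D_*$. We may suppose that exactly $k$ counters are read, with repetitions allowed. A *transcript* $t=(m_1,y_1,\dots,m_k,y_k)$ is a sequence of indices and values compatible with the reading rule. It occurs exactly when $Acc_{m_i}=y_i$ for all $i$, and it determines the output $e_t$.

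For a fixed $t$, put $S=\{m_1,\dots,m_k\}$. These cells divide $D'$, up to a null set, into at most $2^k$ atoms $\alpha$ of positive volume. Put $v_\alpha=nf_0|\alpha|$. The vector $Y$ of atom counts has a multinomial law $P^t_\theta$, with means $\xi_\alpha=n\int_\alpha f_\theta\in[v_\alpha/2,3v_\alpha/2]$.

*Step 1: a perturbation that these counters barely see.* Let $K^*$ minimize $J_x$ on $V_S$, with minimum $J\ge c\rho^{2\beta}$. For the cubes containing $x$, set

$$\theta^*_{Q,a}=\omega_\ell^2\big(\varphi_{Q,a}(x)-\langle K^*,\varphi_{Q,a}\rangle\big)/\sqrt J,$$

and set the other coefficients to zero. Let $\varphi^*=\sum\theta^*_{Q,a}\varphi_{Q,a}$ and $g=K^*/(n\sqrt J)$. The first-order condition for $K^*$ says that $\varphi^*-g$ is orthogonal to $V_S$. From this and the definition of $J$,

$$|\theta^*_{Q,a}|\le\omega_\ell,\qquad\|\varphi^*\|_\infty\le C,\qquad\|g\|_2\le n^{-1/2},\qquad\varphi^*(x)=\sqrt J. \tag{13}$$

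*Step 2: a shift of the atom counts that preserves the transcript.* Call an atom *small* if $v_\alpha\le v_*$, where the constant $v_*\ge2$ is fixed in Step 4. For a constant $\eta>0$, let $r_\alpha=\eta n\int_\alpha(\varphi^*-g)$. By (13), if $\eta$ is small enough in terms of $v_*$,

$$\Big|r_\alpha-\eta n\int_\alpha\varphi^*\Big|\le\sqrt{v_\alpha}\ \text{ for all atoms},\qquad|r_\alpha|\le1\ \text{ for small atoms}. \tag{14}$$

By orthogonality, $r$ belongs to the space $W$ of vectors whose total sum and whose sums over each of the $k$ cells vanish. Let $W_0\subset W$ consist of the vectors that also vanish on small atoms.

On $W$, the distance to $W_0$ is at most a constant times the largest absolute coordinate on a small atom, since these two seminorms have the same kernel. As $W_0$ is defined by integer equations, each of its points is within a bounded distance of one of its integer points. For given $k$, only finitely many pairs $(W,W_0)$ can occur. There is therefore an integer vector $\Delta\in W_0$ with

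$$|\Delta_\alpha-r_\alpha|\le C_1, \tag{15}$$

where $C_1$ depends only on $k$. For our fixed $x$, both $\theta^*$ and $\Delta$ depend only on $t$.

*Step 3: typical outcomes.* Call $(\theta,t,Y)$ *typical* if

(i) $|\theta_{Q,a}|\le c_1\sqrt{\omega_\ell}-\eta\omega_\ell$ for all $a$ and all $Q\ni x$;

(ii) $\sum_\alpha(Y_\alpha-\xi_\alpha)^2/\xi_\alpha\le2^{k+2}$.

Condition (i) fails with probability at most $(d+1)\eta\sum\sqrt{\omega_\ell}/c_1$, which is at most $1/4$ for small $\eta$.

For (ii), we must take into account that the atoms are chosen adaptively. Fix $\theta$. Let $\chi_i$ be the sum in (ii), and $Z_i$ the sum $\sum_\alpha Y_\alpha/\xi_\alpha$, both computed on the atoms of the first $i$ cells read. Then $\chi_0=0$ and $Z_0=1$.

Condition on these $i$ cells and on the atom containing each observation. This determines the next cell. The observations remain independent, each with density proportional to $f_\theta$ on its atom. If the next cell splits $\alpha$, a part of conditional probability $p$ has a binomial count with parameters $Y_\alpha$ and $p$. Its expected contribution to $Z_{i+1}$ is $Y_\alpha/\xi_\alpha$, and its expected contribution to $\chi_{i+1}$ is

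$$p\,\frac{(Y_\alpha-\xi_\alpha)^2}{\xi_\alpha}+(1-p)\frac{Y_\alpha}{\xi_\alpha}.$$

Thus $\mathbb EZ_{i+1}\le2\,\mathbb EZ_i$ and $\mathbb E\chi_{i+1}\le\mathbb E\chi_i+\mathbb EZ_i$, so that $\mathbb E\chi_k\le2^k$. By Markov's inequality, (ii) fails with probability at most $1/4$. The outcome is therefore typical with probability at least $1/2$.

*Step 4: comparison of likelihoods.* Take a typical outcome and put $\theta'=\theta+\eta\theta^*$. By (i) and (13), $\theta'$ lies in the support of the prior. Let $\xi'_\alpha\in[v_\alpha/2,3v_\alpha/2]$ be the corresponding means. We claim that

$$P^t_{\theta'}(Y+\Delta)\ge c\,P^t_\theta(Y). \tag{16}$$

Write $\pi(y;\xi)=e^{-\xi}\xi^y/y!$. Since $P^t_\theta(Y)=\prod_\alpha\pi(Y_\alpha;\xi_\alpha)/\pi(n;n)$ and $\sum_\alpha\Delta_\alpha=0$, it suffices to compare the factors.

On a small atom, $\Delta_\alpha=0$, $Y_\alpha\le C$, $\xi'_\alpha\le C$ and $\xi'_\alpha/\xi_\alpha\ge1/3$. The ratio of the factors is thus at least $c$.

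On any other atom, (ii), (14) and (15) give

$$|Y_\alpha+\Delta_\alpha-\xi'_\alpha|\le C_2\sqrt{v_\alpha},$$

where $C_2\ge1$ depends only on $k$. Fix $v_*=4C_2^2$, which ensures $Y_\alpha+\Delta_\alpha\ge0$. Stirling's formula then gives $\pi(Y_\alpha+\Delta_\alpha;\xi'_\alpha)\ge c/\sqrt{v_\alpha}$ and $\pi(Y_\alpha;\xi_\alpha)\le C/\sqrt{v_\alpha}$. This proves (16).

For each $t$, the translation $(\theta,Y)\mapsto(\theta',Y+\Delta)$ is injective and preserves the transcript. On typical outcomes it also preserves the prior density, which is constant on its support. Bound $R(x)$ from below once by the contribution of the typical outcomes and once by that of their images. Adding the two bounds and using (16),

$$2R(x)\ge c\,\mathbb E\Big[\mathbb 1_{\text{typical}}\big\{(e_t-f_\theta(x))^2+(e_t-f_{\theta'}(x))^2\big\}\Big].$$

By (13), $f_{\theta'}(x)-f_\theta(x)=\eta\sqrt J\ge c\rho^\beta$. The expression in braces is therefore at least $c\rho^{2\beta}$, and (12) follows.

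### Conclusion

Integrating (12) over $D_*$ shows that the average of the $IMSE$ over the prior is at least $c\rho^{2\beta}$. The prior does not depend on the estimator, so the bound extends to random estimators by conditioning on their randomness. Together with Theorem 3, this gives the main result.

**Theorem 5** *Let $1<\beta\le2$, let $d,k,w,n$ be positive integers, and let $\gamma$ be given by (1). Then*

$$\inf_{\hat f}\ \sup_{f\in\mathcal F_\beta}IMSE\ \asymp\ n^{-\frac{2\beta}{d+2\beta}}+(nw)^{-\frac{2\beta(1-\gamma)}{d+2\beta}},$$

*with constants depending only on $d,k,\beta$. The infimum may be taken over $(w,k)$ fuzzy histograms, over $(w,k)$ linear estimators, or over $(w,k)$ counter estimators.*

In particular, with $k$ reads, the unrestricted optimal rate $n^{-2\beta/(d+2\beta)}$ is attainable in these classes if and only if the number of votes is at least of order

$$w^*=n^{\gamma/(1-\gamma)}.$$

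Table 1 lists the first values for $\beta=2$. For fuzzy histograms, further smoothness brings no improvement, by the usual saturation argument for positive operators.

**Corollary 6** *For every $\beta>2$, the minimax $IMSE$ of $(w,k)$ fuzzy histograms over $\mathcal F_\beta$ has the same order as for $\beta=2$.*

*Proof.* Densities in $\mathcal F_\beta$ have uniformly Lipschitz gradients, so the upper bound of section 4 for $\beta=2$ applies.

Conversely, a fuzzy histogram equals $n^{-1}\sum_iK_x(X_i)$, where $K_x$ is a probability density on $D'$. Consider $f_0$ and the densities $f_0+c(P-\int Pf_0)$, with $P$ among $y^{(1)},\dots,y^{(d)},|y|^2$. For small $c$, these $d+2$ densities belong to $\mathcal F_\beta$. For any $f\in\mathcal F_2$, the absolute bias at $x$ is at most

$$C\Big|\int(y-x)K_x(y)\,dy\Big|+C\int|y-x|^2K_x(y)\,dy,$$

which is at most $C$ times the sum of the absolute biases at those densities. The variance is at most $n^{-1}\int(K_x-f_0)^2f$, hence at most $3^d$ times the variance under $f_0$. The worst $IMSE$ over $\mathcal F_2$ is therefore at most $C$ times the worst $IMSE$ over $\mathcal F_\beta$, and Theorem 5 applies. ∎

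## 6 Conclusion

For $1<\beta\le2$ and cells independent of the data, we have determined how the optimal error rate of a histogram depends on the number of cells written and the number of cells read. With a bounded number of votes, each additional read improves the exponent until $k=d+1$. Since $\gamma<((\beta-1)/\beta)^k$, a few reads recover most of the optimal exponent in every dimension. Nonnegative memberships and linear interpolation suffice to reach the best rate in the classes considered.

The optimal partitions constructed here for $2\le k\le d$ use several scales and have discontinuous membership functions. The estimate is nonnegative but has not been normalized, and no attempt has been made to optimize the constants. For $\beta>2$, we have determined the rate of fuzzy histograms, but not that of signed or nonlinear estimators.

## References

Donoho, D. L., 1994. Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

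Fredman, M. L., 1982. The complexity of maintaining an array and computing its partial sums. *Journal of the ACM* 29, 250–260.

Juang, B.-H., Gray, A. H., 1982. Multiple stage vector quantization for speech coding. *Proceedings of ICASSP 1982*, 597–600.

Loquin, K., Strauss, O., 2008. Histogram density estimators based upon a fuzzy partition. *Statistics and Probability Letters* 78 (13), 1863–1868.

Mallat, S., Zhang, Z., 1993. Matching pursuits with time-frequency dictionaries. *IEEE Transactions on Signal Processing* 41, 3397–3415.

Pagès, G., Wilbertz, B., 2012. Intrinsic stationarity for vector quantization: foundation of dual quantization. *SIAM Journal on Numerical Analysis* 50, 747–780.

Scott, D. W., 1985a. Frequency polygons: theory and application. *Journal of the American Statistical Association* 80, 348–354.

Scott, D. W., 1985b. Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Annals of Statistics* 13, 1024–1040.

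Scott, D. W., 1992. *Multivariate Density Estimation*. Wiley.

Stone, C. J., 1980. Optimal rates of convergence for nonparametric estimators. *Annals of Statistics* 8, 1348–1360.

Tsybakov, A. B., 2009. *Introduction to Nonparametric Estimation*. Springer.

Turner, P., Liu, J., Rigollet, P., 2021. Efficient interpolation of density estimators. *Proceedings of AISTATS 2021*. arXiv:2011.04922.

Waltman, L., Kaymak, U., Van Den Berg, J., 2005. Fuzzy histograms: a statistical analysis. *EUSFLAT-LFA 2005*, 605–610.

Yao, A. C., 1981. Should tables be sorted? *Journal of the ACM* 28, 615–628.

**Table 1.** Optimal $IMSE$ for bounded $w$, and order $w^*$ of the number of votes needed to reach $n^{-4/(d+4)}$, when $\beta=2$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| $d=1$, $IMSE$ | $n^{-2/3}$ | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $d=1$, $w^*$ | $n^{1/5}$ | $1$ | $1$ | $1$ |
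| $d=2$, $IMSE$ | $n^{-1/2}$ | $n^{-9/14}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $d=2$, $w^*$ | $n^{1/3}$ | $n^{1/27}$ | $1$ | $1$ |
| $d=3$, $IMSE$ | $n^{-2/5}$ | $n^{-8/15}$ | $n^{-17/30}$ | $n^{-4/7}$ |
| $d=3$, $w^*$ | $n^{3/7}$ | $n^{1/14}$ | $n^{1/119}$ | $1$ |
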